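# Memorization Keeps Oversized Diffusion Models Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax theory of diffusion models tunes the model size $S$ to the smoothness of the data, because the known total variation bounds contain a term $\sqrt{S/n}$. We ask what score matching does with capacity that it does not need. We answer this for scores built from $S$ freely placed diffused spline pieces. When the stopping time is small and $S$ exceeds the size needed to fit the density, every empirical minimizer spends almost all of its pieces on copies of individual training points. This memorization acts as a sparsity penalty on the remaining pieces, and the term $\sqrt{S/n}$ improves to $S/n$. Over a Besov ball, the total variation risk is $S^{-s/d}+n^{-s/(2s+d)}+S/n$ for all $1\le S\le n$, with upper and lower bounds that match up to an arbitrarily small power of $n$. The risk is therefore nearly minimax over a polynomially wide range of sizes, with no penalty and no model selection. An earlier stopping time brings the term $\sqrt{S/n}$ back.

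## 1 Introduction

A diffusion model learns the score of a noised version of the data and generates samples by reversing the noising process (Song et al., 2021b). Oko, Akiyama and Suzuki (2023) showed that this procedure nearly attains the minimax total variation (TV) rate $n^{-s/(2s+d)}$ for Besov densities on a cube. They expand the density in adaptively chosen B-splines, run each spline through the forward process, and emulate the resulting score by a sparse network.

Their estimator is regularized by its size, about $n^{d/(2s+d)}$, rather than by early stopping. Since the density jumps at the edge of the cube, their stopping time $\underline T$ is a very small power of $n$, and the loss can see individual training points. This leads to our question:

*What does score matching do with capacity that it does not need, and how large can the model be before it stops being minimax optimal?*

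**On the size of the model.** Up to logarithms, the analysis of Oko et al. bounds the TV error of a model of size $S$ by
$$S^{-s/d}+\sqrt{S/n}.\tag{1}$$
Yakovlev and Puchkin (2025) found a gap in its concentration step, and Stéphanovitch et al. (2025) repaired it. Sharp rates are known for kernel and Fourier estimators (Dou et al., 2024; Miyatake, 2026). These works balance a bias against a variance by tuning a size or a bandwidth. In (1), only one power of $n$ is a good choice of $S$.

**On memorization.** Recent theory finds overfitting harmful in diffusion models. Farghly et al. (2026) show that the empirical and population score errors cannot both be small without a very large sample, and they find a U-shaped risk curve. Urfin et al. (2026) find a second descent of the test loss that ends above the first minimum. Closest to our setting, Buchanan et al. (2025) compare the training losses of a generalizing Gaussian mixture denoiser and one that stores part of the sample, and use the comparison to predict when training memorizes. To our knowledge, no earlier work determines the nonparametric risk of a minimizer that both generalizes and memorizes.

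### 1.1 Our contributions

We take diffused splines themselves as the hypothesis class and minimize the usual loss without a penalty.

1. Once $S$ is a large multiple of the size needed to fit the density, every minimizer memorizes nearly $S$ training points. It generates each of them with probability close to $1/n$ (Theorem 3.1).
2. We determine the TV risk for all $1\le S\le n$ (Theorems 4.1 and 4.2). It is nearly minimax throughout
$$n^{d/(2s+d)}\le S\le n^{(s+d)/(2s+d)}.$$
For example, $S=\sqrt n$ works simultaneously for every $s\ge d/2$ allowed by the spline degree, whereas (1) gives only $n^{-1/4}$.
3. For $d\ge2$ the same estimator is nearly minimax in the Wasserstein distance $W_1$ (Theorem 4.3). With the same class and an earlier stopping time, the TV error is at least of order $\sqrt{S/n}$ (Proposition 4.4).

Our class is the piecewise polynomial version of the diffused B-spline expansion. We do not prove these results for the class of all sparse ReLU networks.

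### 1.2 Other related works

Mixture likelihoods can be increased without bound by placing a component on one observation (Kiefer and Wolfowitz, 1956). We show that this degeneracy plays the role of the explicit penalty in penalized piecewise polynomial estimation (Barron et al., 1999; Willett and Nowak, 2007). The effect differs from the self-regularization of Polyanskiy and Wu (2020), where components have a fixed scale and few are used. Narrow spikes also underlie the optimal interpolating regressors of Belkin et al. (2019). There they are built into the estimator, whereas here the optimizer chooses them.

We use the identity between score matching and likelihood (Lyu, 2009; Song et al., 2021a), a bracketing argument of the type in Wong and Shen (1995), and the adaptive partitions of Birman and Solomyak (1967).

## 2 Preliminaries

**Diffusion modeling.** We observe independent $x_1,\dots,x_n$ with density $p_0$ on $\Omega=[0,1)^d$. The forward process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ has the kernel $p_t(\cdot|x)=\mathcal N(e^{-t}x,(1-e^{-2t})I_d)$. For a function or measure $f$ on $\Omega$, write $f_t=\int p_t(\cdot|x)f(dx)$.

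Given a density $\hat f$, we run
$$d\hat Y_t=\big(\hat Y_t+2\nabla\log\hat f_{\overline T-t}(\hat Y_t)\big)dt+\sqrt2\,dB_t,\qquad \hat Y_0\sim\mathcal N(0,I_d).$$
Let $\hat p$ be the law of $\hat Y_{\overline T-\underline T}$ given the data. Following Oko et al., we reset outputs outside a fixed box, here $[-1,2]^d$, to $0$.

**Class of diffused splines.** All cubes below are dyadic subcubes of $\Omega$. A cube of *level* $j$ has side $2^{-j}$. All polynomials have degree at most a fixed $l\ge0$ in each variable.

**Definition 2.1.** A *unit* is a pair $(Q,P_Q)$ of a cube and a polynomial that is nonnegative on it. A *model* is a finite set of units with distinct cubes, one of which is $\Omega$. It defines the function $f(x)=P_Q(x)$, where $Q$ is the smallest of its cubes containing $x$. We write $\mathcal F_S$ for the set of models with at most $S$ units.

Each $f\in\mathcal F_S$ is a sum of at most $S$ terms $P1_Q$, with $P$ of either sign. Each term is a combination of $(l+1)^d$ tensor-product B-splines with repeated knots. Thus $\nabla\log f_t$ is a ratio of diffused B-spline expansions with $O(S)$ terms.

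**Score matching.** The empirical loss is
$$\frac1n\sum_{i=1}^n\int_{\underline T}^{\overline T}\mathbb E_{y\sim p_t(\cdot|x_i)}\big\|\nabla\log f_t(y)-\nabla\log p_t(y|x_i)\big\|^2dt.\tag{2}$$
A *minimizer* is any density $\hat f\in\mathcal F_S$ whose loss is within $n^{-2}$ of the infimum over densities in $\mathcal F_S$. Statements about expectations hold for every measurable choice of minimizer.

### 2.1 Assumptions

**Assumption 2.2.** $C_f^{-1}\le p_0\le C_f$ on $\Omega$, where $C_f>1$.

Constants, including those in $\lesssim$, depend only on $d,l,C_f$, and on the Besov parameters when these appear. We take $n$ sufficiently large. Put
$$\rho=(e^{2\underline T}-1)^{1/2},\qquad D=d\log(1/\rho).$$

**Assumption 2.3.** $1\le S\le n$, $\overline T\ge2\log n$, and $\delta^{-C_0}\log n\le D\le\sqrt n$. Here $\delta\in(0,\frac12]$ and $C_0$ is a sufficiently large constant.

Our upper bounds lose a factor $n^\delta D^{O(1)}$. For fixed $\delta$, one can take $\underline T=n^{-O(1)}$, as in Oko et al. With $\delta=1/\log n$ and polylogarithmic $D$, the loss is polylogarithmic. Both assumptions are in force except in Proposition 4.4.

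Let $\mathcal G_m$ consist of the functions with values in $[(2C_f)^{-1},2C_f]$ that are polynomial on each member of some partition of $\Omega$ into at most $m$ cubes. Define
$$N(p_0)=\inf_{m,\ g\in\mathcal G_m}\big(m+n\|p_0-g\|_2^2\big),\qquad \varepsilon(p_0)=\inf_{m,\ g\in\mathcal G_m}\big(\sqrt{m/n}+\|p_0-g\|_1\big).$$

Let $\mathcal P$ be the set of densities satisfying Assumption 2.2 and $\|p_0\|_{B^s_{p,q}(\Omega)}\le R$, where $R>1$, $0<p,q\le\infty$ and $0<s<l+1$. By Lemma A.1, uniformly over $\mathcal P$,
$$\varepsilon(p_0)\lesssim n^{-\frac s{2s+d}}\ \text{ if } s>d\big(\tfrac1p-1\big)_+,\qquad N(p_0)\lesssim n^{\frac d{2s+d}}\ \text{ if } s>d\big(\tfrac1p-\tfrac12\big)_+.\tag{3}$$

## 3 Memorization by the minimizer

**Theorem 3.1.** Suppose $S\ge C_0\delta^{-2}N(p_0)$. With probability $1-O(1/n)$, for every minimizer there are at least $(1-\delta)S$ indices $i$ such that
$$\frac{1-\delta}n\le\hat p\big(\{y:\|y-x_i\|\le\underline T^{1/5}\}\big)\le\frac{1+\delta}n.$$

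Thus even a model of the usual order $n^{d/(2s+d)}$, with a large constant, spends most of its units on copies.

The theorem also shows that the score is not better than (1) suggests. The balls above have negligible mass under $p_{\underline T}$, so $\mathrm{KL}(p_{\underline T}\|\hat p)\gtrsim S/n$. By Girsanov's theorem, the integrated squared score error is $\gtrsim S/n$. Bounding TV by the square root of that error can therefore never improve on $\sqrt{S/n}$.

### 3.1 Proof overview

On our class, (2) is essentially a negative log-likelihood blurred at scale $\rho$. A unit placed on one training point raises the log-likelihood by $D-O(\log n)$. Coarse units can raise it above that of $p_0$ by only $O(\log n)$ each. Comparison with a model that fits $p_0$ and uses all other units for copies shows that nearly all units must be copies. Appendix B gives the proof.

## 4 Estimation error analysis

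### 4.1 Estimation rates in TV

The main bound needs no smoothness assumption.

**Theorem 4.1.** Suppose $S\ge C_0\delta^{-2}N(p_0)$. With probability $1-O(1/n)$, every minimizer satisfies
$$\mathrm{TV}(\hat p,p_0)\lesssim n^\delta D^3\Big(\varepsilon(p_0)+\frac Sn\Big).$$

In the Besov range considered by Oko et al., we obtain the whole risk curve.

**Theorem 4.2.** Let $s>d(1/p-1/2)_+$. For every $1\le S\le n$,
$$(S\log n)^{-\frac sd}+n^{-\frac s{2s+d}}+\frac Sn\ \lesssim\ \sup_{p_0\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat p,p_0)\ \lesssim\ n^\delta D^3\Big(S^{-\frac sd}+n^{-\frac s{2s+d}}+\frac Sn\Big).$$

Theorem 4.1 also reaches beyond this range. Boundedness gives $N(p_0)\lesssim n\,\varepsilon(p_0)$. For fixed $\delta$, taking $S$ to be a large multiple of $n^{(s+d)/(2s+d)}$ is therefore nearly minimax whenever $s>d(1/p-1)_+$. This includes densities of bounded variation in every dimension.

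**Memorization as a penalty.** Any unit could earn about $D$ by memorizing a point. A coarse unit survives only if it earns as much, which amounts to a penalty of $D$ per unit.

This observation alone does not prove Theorem 4.1. The optimizer chooses which points to memorize, so the coarse units are fitted to a sample with about $S$ adversarial deletions. A global likelihood comparison loses a constant per deletion and returns $\sqrt{S/n}$.

We instead give each cube $Q$ the weight $\sqrt{n|Q|}$, which is roughly the number of deletions needed to make a useless unit on $Q$ profitable. At each level we rebuild the coarse part of the minimizer and convert the units saved into copies. This shows that the weight at one level is at most a small fraction of the weight at finer levels, plus terms coming from $p_0$. Up to the factor $n^\delta D^{O(1)}$, the relevant total weight is then $S+n\varepsilon(p_0)$, and it controls $n$ times the $L^1$ error. Appendix C gives the proof.

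### 4.2 Estimation rates in $W_1$

For $d\ge2$ and $p,q\ge1$, no estimator improves on $n^{-(s+1)/(2s+d)}$ in $W_1$ (Niles-Weed and Berthet, 2022). Oko et al. approach this rate by switching between networks of different sizes, and they suggest that implicit sparsity might replace the switching. In our class, memorization supplies that sparsity.

**Theorem 4.3.** Let $d\ge2$, $s>d(1/p-1/2)_+$ and $C\delta^{-2}n^{d/(2s+d)}\le S\le n^{(s+d)/(2s+d)}$, with $C$ a large constant. Then
$$\sup_{p_0\in\mathcal P}\mathbb E\,W_1(\hat p,p_0)\lesssim n^\delta D^4\,n^{-\frac{s+1}{2s+d}}.$$

### 4.3 Discussion on early stopping

The improvement over (1) depends on the small stopping time.

**Proposition 4.4.** Let $p_0$ be uniform, $\overline T\ge2\log n$, and $C\le S\le n/(C\log n)$ for a large constant $C$. There is a stopping time $\underline T\asymp S^{-2/d}$ for which every minimizer satisfies
$$\mathbb E\,\mathrm{TV}(\hat p,p_0)\gtrsim\sqrt{S/n}.$$

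The proof finds this error inside $[\frac14,\frac34]^d$, so it does not come from blurring the boundary. For $S=\sqrt n$, lowering the stopping time until the model memorizes reduces the error from at least order $n^{-1/4}$ to nearly $n^{-1/2}$.

## 5 Conclusion

For diffused spline models, surplus capacity goes into copies of training points, and each copy costs about $1/n$ in total variation. The risk curve consequently has a long flat bottom at nearly the minimax rate. On that flat part, statistical optimality coexists with the reproduction of polynomially many training points. Our proof uses the fact that units can be removed one at a time. Whether the same curve holds for general deep networks, where one parameter can serve several purposes, remains open.

## Appendix A Auxiliary lemmas and high-probability bounds

By equivalence of norms, for a polynomial $P$, a cube $Q$ and any child $Q'$ of $Q$,
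$$\sup_Q|P|\lesssim\frac1{|Q|}\int_{Q'}|P|,\qquad \operatorname{side}(Q)\sup_Q\|\nabla P\|\lesssim\sup_Q|P|.\tag{4}$$
Hence $\sup_Q|P|\le C^k\sup_I|P|$ for every subcube $I$ that is $k$ levels below $Q$. Also, for a constant $r_0$, we have $|P|\ge\frac12\sup_Q|P|$ throughout some subcube $r_0$ levels below $Q$.

**Lemma A.1.** Let $\tau\in\{1,2\}$, $s>d(1/p-1/\tau)_+$ and $p_0\in\mathcal P$. For every $m\ge1$, some $g\in\mathcal G_m$ satisfies $\|p_0-g\|_\tau\lesssim m^{-s/d}$.

*Proof.* We recall the classical argument. There are piecewise polynomials $h_k$ on the level-$k$ grid with $\|p_0-h_k\|_p\lesssim2^{-ks}$ (DeVore and Popov, 1988). These give the rate when $p\ge\tau$.

For $p<\tau$, let $E(Q)$ be the best polynomial error in $L^\tau(Q)$, and put $a=s-d(1/p-1/\tau)>0$. For $Q$ of level $k$,
$$E(Q)\lesssim\sum_{j\ge k}2^{jd(1/p-1/\tau)}\|h_{j+1}-h_j\|_{L^p(Q)}.$$
The sum of $E(Q)^p$ over level $k$ is therefore $O(2^{-kap})$. Starting from $\Omega$, split a cube whenever $E(Q)>\eta$. The number of final cubes is at most a constant times
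$$1+\sum_k\min(2^{kd},\eta^{-p}2^{-kap})\lesssim1+\eta^{-pd/(d+ap)}.$$
Taking $\eta\asymp m^{-1/p-a/d}$ gives error $m^{1/\tau}\eta\asymp m^{-s/d}$.

Finally, suppose a polynomial leaves $[(2C_f)^{-1},2C_f]$ on its cube. By (4), it differs from $p_0$ by a constant on a constant fraction of that cube. Replacing it by $1$ multiplies its error by at most a constant. ∎

Choose $K$ with $n^4\le2^K<2n^4$, and call the cubes of level $K$ *microcubes*. Let $I_i$ be the microcube containing $x_i$. Let $Q_i\ni x_i$ be the cube with side in $[n^4\rho,2n^4\rho)$. By taking $C_0$ large, we may assume that $\rho$ is below any fixed power of $1/n$.

We use only approximants $g\in\mathcal G_m$ with $m\lesssim n$. We may assume that their cubes have level at most $K$: merging finer cubes into microcubes and setting $g=1$ there changes $g$ on a set of volume $O(n^{-3})$.

A *$k$-term function* is a sum of at most $k$ terms $P1_Q$ with $Q$ of level at most $K$. Put
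$$\nu(u)=\sum_iu(x_i)-n\!\int\! up_0,\qquad \mathcal L_0(f)=\sum_i\log f(x_i)-n\!\int\! f,\qquad H^2(f)=\int(\sqrt f-\sqrt{p_0})^2.$$

**Lemma A.2.** Fix an approximant $g$. With probability $1-O(1/n)$, the following hold for all $k\ge1$.

(a) The $I_i$ are distinct, $\operatorname{dist}(x_i,\partial I_i)>n^{-7}$, and $\operatorname{dist}(x_i,\partial Q_i)>n\rho$.

(b) If $|u|\le1$ and $u$ or $ug$ is a $k$-term function, then
$$|\nu(u)|\lesssim\sqrt{kn\|u\|_2^2\log n}+k\log n.$$

(c) If $f\ge0$ is a $k$-term function with $\int f\le3$, then
$$\mathcal L_0(f)\le\mathcal L_0(p_0)-\tfrac n2H^2(f)+Ck\log n.$$

(d) $\mathcal L_0(g)\ge\mathcal L_0(p_0)-Cn\|p_0-g\|_2^2-\log n$.

*Proof.* Part (a) is a union bound.

The $k$-term functions lie in $n^{Ck}$ linear spaces of dimension at most $Ck$. In such a space, a sup-norm ball of radius $n^{O(1)}$ has a $(2n)^{-1}$-net of size $n^{O(k)}$. The same holds after division by $g$. Bernstein's inequality on these nets gives (b).

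The functions in (c) are $O(n^{4d})$ by (4). So there are $n^{O(k)}$ functions $h$ such that each $f$ satisfies $f\le h\le f+1/n$ for one of them. For each $h$,
$$\mathbb E\,e^{(\mathcal L_0(h)-\mathcal L_0(p_0))/2}=\Big(\int\!\sqrt{hp_0}\Big)^ne^{-n(\int h-1)/2}\le e^{-nH^2(h)/2}.$$
Apply Markov's inequality and a union bound. Since $\mathcal L_0(f)\le\mathcal L_0(h)+1$ and $H^2(f)\le2H^2(h)+2/n$, this gives (c).

For (d), apply Markov's inequality to $\mathbb E\,e^{\mathcal L_0(p_0)-\mathcal L_0(g)}\le\exp\big(n\int(p_0-g)^2/g\big)$. ∎

We work on this event for at most two choices of $g$ at a time. Write $n_Q$ for the number of data points in $Q$. By (a) and (b),
$$n_Q\lesssim n|Q|+\log n,\qquad n_Q\gtrsim n|Q|\ \text{ if } n|Q|\ge C\log n.\tag{5}$$

## Appendix B Memorization by the minimizer

### B.1 Reduction to a likelihood

Let $Z\sim\mathcal N(0,I_d)$. Let $\xi,\xi'$ be independent copies of $\rho Z$ conditioned on $\|\rho Z\|\le\sqrt\rho/2$. Define
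$$\lambda_i(f)=\mathbb E_\xi\log\mathbb E_{\xi'}f(x_i+\xi+\xi'),\qquad\mathcal L(f)=\sum_i\lambda_i(f)-n\int f.$$
The functional $\lambda_i$ is monotone and satisfies $\lambda_i(af)=\lambda_i(f)+\log a$. It depends only on $f$ within distance $\sqrt\rho$ of $x_i$, and hence only on $f$ in $I_i$. The inner logarithm is at most $D+C+\log\int f$.

Call a model *regular* if each of its polynomials is at least $n^{-4}$ on its cube and $\int f\le n$. If a regular $f$ is polynomial on $I_i$, then (4) gives $\|\nabla\log f\|\le n^{O(1)}$ there. Hence
$$|\lambda_i(f)-\log f(x_i)|\le n^{-3}.\tag{6}$$

Let $F\in\mathcal F_S$ be obtained by adding $n^{-3}$ to every polynomial of the minimizer $\hat f$.

**Lemma B.1.** Every regular $f\in\mathcal F_S$ satisfies $\mathcal L(f)\le\mathcal L(F)+C/n$.

*Proof.* For a density $f$, both $p_t(\cdot|x_i)$ and $f_t$ solve the forward Fokker–Planck equation. Integration by parts shows that the integrand in (2) equals $-\frac d{dt}\mathrm{KL}(p_t(\cdot|x_i)\|f_t)$. By convexity, this divergence is $O(n^{-4})$ at $t=\overline T$. Thus (2) equals
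$$\text{const}-\frac1n\sum_i\int p_{\underline T}(y|x_i)\log f_{\underline T}(y)\,dy+O(n^{-4}).\tag{7}$$

Define $\tilde\lambda_i$ and $\tilde{\mathcal L}$ like $\lambda_i$ and $\mathcal L$, but without conditioning. The integral in (7) is $\tilde\lambda_i(f)+d\underline T$. Normalizing a function does not decrease $\tilde{\mathcal L}$. So every regular $f\in\mathcal F_S$ satisfies
$$\tilde{\mathcal L}(f)\le\tilde{\mathcal L}(\hat f)+C/n\le\tilde{\mathcal L}(F)+C'/n.$$

It remains to show that $|\tilde\lambda_i(f)-\lambda_i(f)|\le n^{-3}$ for regular $f$. The excluded event has probability at most $e^{-c/\rho}$. When the outer variable has norm at most $\sqrt\rho/2$, the conditioned inner expectation is at least $n^{-4}$. The excluded part of the inner expectation is then at most $n\rho^{-d}e^{-1/(8\rho)}$. For every value $\rho z$ of the outer variable, the unconditioned inner logarithm is $O(\rho^{-2}+\|z\|^2)$ in absolute value. All of these errors are negligible. ∎

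A microcube is *marked* by a model if it strictly contains one of the model's cubes. A model is polynomial on each unmarked microcube.

**Lemma B.2 (Value of a spare unit).** If $f\in\mathcal F_{S-k}$ is regular and $\int f\le n-1$, then
$$\mathcal L(F)\ge\mathcal L(f)+k(D-C\log n)-1.$$

*Proof.* The model $f$ marks at most $S-k\le n-k$ microcubes. Choose $k$ indices with $I_i$ unmarked. For these, $\lambda_i(f)\le C\log n$ by (4).

Add the $k$ units $(Q_i,1/(n|Q_i|))$. The integral increases by at most $k/n$. By Lemma A.2(a), with probability $1-e^{-cn^2}$ over $\xi$, the new inner expectation is at least $1/(2n|Q_i|)$. It is always at least $n^{-4}$. So the new $\lambda_i$ is at least $D-C\log n$, and the other $\lambda_j$ do not change. Apply Lemma B.1. ∎

Let $F^\circ\in\mathcal F_S$ be obtained from $F$ by replacing all units within each marked microcube $I$ by the single unit $(I,1)$.

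**Lemma B.3.** Deterministically, $\mathrm{TV}(\hat p,\hat f_{\underline T})\lesssim n^{-2}$. Moreover, for $f\in\{F,F^\circ\}$,
$$\mathrm{TV}(\hat p,p_0)\le\int(p_0-f)_++Cn^{-2},\qquad\|F^\circ-p_0\|_1\le3\,\mathrm{TV}(\hat p,p_0)+Cn^{-2}.$$

*Proof.* Started from $\hat f_{\overline T}$, the backward process ends with law $\hat f_{\underline T}$. Also $\mathrm{TV}(\hat f_{\overline T},\mathcal N(0,I_d))\lesssim e^{-\overline T}$, and $\hat f_{\underline T}$ has negligible mass outside the reset box. This gives the first claim.

Let $F^\flat$ equal $F$ off the marked microcubes and $0$ on them. These microcubes have total volume at most $n^{-3}$. By (4), $F^\flat$ has variation $O(2^K)$, so $\|F^\flat_{\underline T}-F^\flat\|_1\lesssim2^K\rho\le n^{-2}$. Since $F_{\underline T}\ge F^\flat_{\underline T}$, we obtain the second claim, and also
$$\int(F^\flat-p_0)_+\le\mathrm{TV}(\hat p,p_0)+Cn^{-2}.$$

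Up to time $\underline T$, the forward process moves by at most $\sqrt\rho$, except with negligible probability. Testing $\hat p$ on the concentric doubles of the marked microcubes gives $1-\int F^\flat\le\mathrm{TV}(\hat p,p_0)+Cn^{-2}$. The last claim follows from $\|F^\flat-p_0\|_1=2\int(F^\flat-p_0)_++1-\int F^\flat$. ∎

### B.2 Proof of Theorem 3.1

Let $g\in\mathcal G_m$ with $m<S$, so that $g\in\mathcal F_{m+1}$. Lemma B.2, (6) and Lemma A.2(d) give
$$\mathcal L(F)\ge\mathcal L_0(p_0)+(S-m-1)D-Cn\|p_0-g\|_2^2-CS\log n.$$
Comparing $F$ with $F^\circ$ and using (6) and Lemma A.2(c) gives
$$\mathcal L(F)\le\mathcal L_0(p_0)-\tfrac n2H^2(F^\circ)+CS\log n+\sum_{i:\,I_i\text{ marked}}\lambda_i(F).$$
The last sum has at most $S$ terms, each at most $D+C_1$ for a constant $C_1$. Pad it with zeros to obtain $S$ numbers $\lambda^{(1)},\dots,\lambda^{(S)}$. Then
$$\tfrac n2H^2(F^\circ)+\sum_{j=1}^S\big(D+C_1-\lambda^{(j)}\big)\lesssim mD+n\|p_0-g\|_2^2+S\log n,\tag{8}$$
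and all terms on the left are nonnegative.

Put $\eta=\delta/7$, and let $g$ attain $N(p_0)$ up to a constant factor. For large $C_0$, the left side of (8) is at most $\eta^2SD$. So at least $(1-\eta)S$ marked microcubes $I_i$ have $\lambda_i(F)\ge(1-\eta)D$. Since there are at most $S$ units, at least $(1-2\eta)S$ of these strictly contain exactly one cube of $F$.

Fix such an index $i$ and its cube $Q$. The set $I_i\setminus Q$ contains a child of $I_i$, so $F\lesssim n^{4d}$ on $I_i\setminus Q$ by (4). Since $\lambda_i(F)\ge D/2$, the cube $Q$ comes within $\sqrt\rho$ of $x_i$, and $\sup_QF\ge\rho^{-d/2}$. By (4) again,
$$|Q|\lesssim\rho^{d/2}.\tag{9}$$
In particular, $Q$ lies within distance $C\sqrt\rho$ of $x_i$.

Let $\alpha=n\int_QF$. Multiplying $P_Q$ by $1-\eta$ lowers $\lambda_i$ by at most $-\log(1-\eta)$. Lemma B.1 gives
$$\eta\alpha\le\eta+\eta^2+C/n.$$
The inner logarithm in $\lambda_i(F)$ is at most $D+C_1$ and has mean at least $(1-\eta)D$. It therefore exceeds $D/2$ with probability at least $1-3\eta$. On that event, $Q$ supplies at least a fraction $1-\eta$ of the inner expectation. Multiplying $P_Q$ by $1+\eta$ and applying Lemma B.1 gives
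$$\eta\alpha+C/n\ge(1-3\eta)\log\big(1+\eta(1-\eta)\big)\ge\eta(1-5\eta).$$
Assumption 2.3 makes $n\eta^2$ large, so $|\alpha-1|\le6\eta$.

The ball of radius $2\underline T^{1/5}$ about $x_i$ lies in $I_i$, and its part outside $Q$ has $F$-mass at most $n^{-3}$. Since $\sqrt\rho\ll\underline T^{1/5}$, the ball in the theorem has $\hat f_{\underline T}$-mass $\alpha/n+O(n^{-2})$. Lemma B.3 completes the proof. ∎

**Lemma B.4 (Price of an extra unit).** In the setting of Theorem 3.1, let $f\in\mathcal F_{S+1}$ be regular with $\int f\le n-1$. If $f$ and $F$ have the same cubes of level greater than $K$, then $\mathcal L(f)\le\mathcal L(F)+2D$.

*Proof.* Take $i$ and $Q$ as in (9), and delete the unit on $Q$ from $f$. This lowers $\lambda_i$ by at most $D+C\log n$. By (4) and (9), it raises the integral by at most $Cn^{4d+1}|Q|\le n^{-2}$. The result is regular and lies in $\mathcal F_S$, so Lemma B.1 applies. ∎

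## Appendix C Estimation error analysis

In Sections C.1–C.3, assume $S\ge C_0\delta^{-2}N(p_0)$. Let $g\in\mathcal G_m$, with partition $\Pi$, attain $\varepsilon(p_0)$ up to a constant factor.

Let $L$ be the largest level with $n2^{-Ld}\ge D$. Define the weights
$$z_j=\sqrt{n2^{-d\min(j,L)}},$$
and write $z_Q=z_j$ for a cube of level $j$. Thus $D\le z_L^2<2^dD$.

### C.1 Local comparison

Fix $J_0\in\Pi$ of level $\ell_0\le L$. For a cube $J\subset J_0$ of level at most $L$, we use the following notation.

- $P_J$ is the polynomial of the smallest cube of $F$ containing $J$.
- $R(J)$ is $J$ minus all cubes of $F$ strictly inside $J$. Thus $F=P_J$ on $R(J)$.
- $w(J)=\sum z_Q$, summed over all cubes $Q\subsetneq J$ of $F$.
- $\omega(J)=w(J)+n\int_J|p_0-g|$.
- $u_J=(P_J/g-1)1_J$ and $b_J=\sup|u_J|$.

Call $J$ *clean* if $w(J)\le c_1z_J$, where $c_1<1$ is a small constant. For $J$ of level at most $L-k$, call $J$ *$k$-solid* if it has a clean subcube $I$, at most $k$ levels below it, such that no cube $Q$ of $F$ satisfies $I\subset Q\subsetneq J$. In that case $R(I)\subset R(J)$. Being $0$-solid is the same as being clean.

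Let $F^J\in\mathcal F_{S+1}$ be obtained by inserting the unit $(J,g)$, overwriting any unit on $J$. This replaces $F$ by $g$ on $R(J)$ and changes nothing else. Put $\Delta_J=\mathcal L(F)-\mathcal L(F^J)$. These differences add over disjoint cubes, because $\lambda_i$ depends only on the values in $I_i$.

**Lemma C.1.** There is a constant $C_2>1$ such that, with $\kappa_k=C_2^{-k-1}$, every $k$-solid $J$ satisfies
$$\Delta_J\le\nu(u_J)+C\sqrt{\log n}\;\omega(J)b_J-\kappa_kz_J^2\min(b_J^2,b_J)+2n^{-3}n_J.$$
Also $|\nu(u_J)|\lesssim\sqrt{\log n}\,z_Jb_J$.

*Proof.* For every cube $Q\subset J$,
$$|\nu(u_J1_Q)|\lesssim\sqrt{\log n}\,z_Qb_J.\tag{10}$$
This follows from Lemma A.2(b) if $Q$ has level at most $K$, and from $n_Q\le1$ otherwise. Taking $Q=J$ gives the last claim.

We use $\log(1+u)\le u-\psi(u)$, where $\psi(u)=\frac14\min(u^2,|u|)$. There are three kinds of data points in $J$.

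- If $I_i\subset R(J)$, then by (6) the point contributes at most $u_J(x_i)-\psi(u_J(x_i))+2n^{-3}$ to $\Delta_J$.
- If $I_i$ is disjoint from $R(J)$, the point contributes nothing.
- Otherwise $I_i$ is marked. There are at most $w(J)$ such points. Each contributes at most $b_J$, since $F\le(1+b_J)F^J$.

The integral term of $\Delta_J$ is $-n\int_{R(J)}u_Jg$. Therefore
$$\Delta_J\le\nu(u_J1_{R(J)})+2\omega(J)b_J-\sum_{i:\,I_i\subset R(J)}\psi(u_J(x_i))+2n^{-3}n_J.$$
Apply (10) to the maximal cubes removed from $J$. This replaces $\nu(u_J1_{R(J)})$ by $\nu(u_J)$ at a cost of $C\sqrt{\log n}\,w(J)b_J$.

Let $I$ be the clean subcube in the definition of solidity. By (4) applied to $P_J-g$, there is a cube $I'$, $r_0$ levels below $I$, on which $|u_J|\ge C^{-k-1}b_J$. By (5), $n_{I'}\ge cz_I^2$. The number of points of $I$ with $I_i\not\subset R(I)$ is at most
$$C\sum_{Q\subsetneq I}z_Q^2\le Cz_Iw(I)\le Cc_1z_I^2,$$
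where the sum is over cubes of $F$. For small $c_1$, at least $cz_I^2/2\ge c2^{-kd-1}z_J^2$ points of $I'$ remain. They give the negative term. ∎

### C.2 Counting the units at each level

Let $a_j$ be the number of level-$j$ cubes of $F$ strictly inside $J_0$, and let $S(J_0)=\sum_ja_j$. For $\ell_0\le\ell\le L$, put
$$M_\ell=\sum_{j\le\ell}a_j,\qquad V_\ell=n\int_{J_0}|p_0-g|+\sum_{j>\ell}a_jz_j.$$
Thus $V_\ell$ is the sum of $\omega(J)$ over the level-$\ell$ subcubes of $J_0$. Let $y_\ell^{(k)}$ be the number of these subcubes that are not $k$-solid.

**Lemma C.2.** Let $A\ge1$, $r\ge0$ and $D\ge CA^2\kappa_r^{-2}\log n$ for a large constant $C$. For $k\le r$ and $\ell_0<\ell\le L-k$,
$$M_\ell\le\tfrac54\,y_\ell^{(k)}+E_\ell,\qquad\text{where } E_\ell=2+\frac{2V_\ell}{Az_\ell}.$$

*Proof.* Drop the index $\ell$ and write $\kappa=\kappa_r$. Call a level-$\ell$ subcube $J$ of $J_0$ *kept* if it is not $k$-solid or if $\omega(J)>Az$. The number $v$ of kept cubes satisfies
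$$v\le y^{(k)}+V/(Az).\tag{11}$$
We may assume $M>v+1$, since otherwise the claim follows.

Delete the $M$ units counted by $M_\ell$. Insert $(J_0,g)$, and insert $(J,P_J)$ for each kept $J$. The new model has at least $M-v-1$ fewer units. It equals $g$ on $R(J)$ for each $J$ that is not kept, and it equals $F$ elsewhere. By Lemma B.2,
$$(M-v-1)\frac D2\le1+\sum_{J\text{ not kept}}\Delta_J.\tag{12}$$

We bound the sum by Lemma C.1. The terms $2n^{-3}n_J$ total at most $1$, and we set them aside.

Suppose $h$ of the cubes in the sum have $b_J>1$. Since $z^2\ge D$, each contributes at most
$$\big(C\sqrt{\log n}\,(1+A)z-\kappa z^2\big)b_J\le-\kappa z^2/2.$$

Let $u$ be the sum of $u_J$ over the remaining cubes in (12). Then $|u|\le1$. The function equal to $P_J-g$ on every level-$\ell$ subcube of $J_0$, and to zero outside $J_0$, is a $(1+M)$-term function. Hence $ug$ is a $(1+M+v+h)$-term function. Lemma A.2(b) gives
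$$\nu(u)\le\frac\kappa2z^2\sum b_J^2+\frac{C\log n}\kappa(1+M+v+h).$$
For each of the remaining cubes, $\omega(J)\le Az$ gives
$$C\sqrt{\log n}\,\omega(J)b_J-\frac\kappa2z^2b_J^2\lesssim\frac{\omega(J)^2\log n}{\kappa z^2}\le\frac{A\,\omega(J)\log n}{\kappa z}.$$
The term $Ch\log n/\kappa$ is absorbed by $-h\kappa z^2/2$. So the right side of (12) is at most $C\kappa^{-1}(1+M+v+AV/z)\log n$.

The assumption on $D$ now yields
$$M-v-1\le\tfrac1{10}\big(1+M+v+V/(Az)\big).$$
Rearranging and using (11) proves the lemma. ∎

The constant $5/4$ matters. It forces the number of problematic cubes to grow from one level to the next faster than the weights shrink.

**Lemma C.3.** We have
$$\omega(J_0)\lesssim n^\delta\Big(z_{J_0}+n\int_{J_0}|p_0-g|+D\,S(J_0)\Big).$$

*Proof.* If a cube is not $k$-solid, with $k\ge1$, then each of its children either is a cube of $F$ or is not $(k-1)$-solid. Therefore
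$$2^dy_\ell^{(k)}\le y_{\ell+1}^{(k-1)}+a_{\ell+1}.\tag{13}$$
Put $\theta=(4\cdot2^d+5)/9$, so that $2^d-\theta=\frac54(\theta-1)$. Also $\gamma:=2^{d/2}/\theta<1$, because $4x^2-9x+5=(4x-5)(x-1)>0$ at $x=2^{d/2}$.

Fix $\ell_0<\ell\le L-r$, and set $U_k=y_{\ell+k}^{(r-k)}+M_{\ell+k}$ for $0\le k\le r$. By (13) and Lemma C.2, for $k<r$,
$$U_{k+1}\ge2^dy_{\ell+k}^{(r-k)}+M_{\ell+k}\ge\theta U_k-(\theta-1)E_{\ell+k}.$$
Thus $U_k\le U_{k+1}/\theta+E_{\ell+k}$.

Since $V_j$ is nonincreasing in $j$,
$$E_{\ell+k}\le2+2\cdot2^{kd/2}\frac{V_\ell}{Az_\ell},\qquad y_{\ell+r}^{(0)}\le2^{rd/2}\frac{V_\ell}{c_1z_\ell}.$$
Lemma C.2 with $k=0$ then gives $U_r\lesssim1+2^{rd/2}V_\ell/z_\ell$. Iterating the recursion,
$$a_\ell\le U_0\le C+C(\gamma^r+A^{-1})V_\ell/z_\ell,$$
with $C$ independent of $r$ and $A$.

Choose $r=O(\log(1/\delta))$ and $A=O(1/\delta)$ so that $C(\gamma^r+A^{-1})\le\delta/2$. For large $C_0$, Assumption 2.3 implies both the hypothesis of Lemma C.2 and $2^{(r+1)d}\le D$. We obtain
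$$V_{\ell-1}=V_\ell+a_\ell z_\ell\le(1+\delta/2)V_\ell+Cz_\ell\qquad(\ell_0<\ell\le L-r).$$

At $\ell_1=\max(\ell_0,L-r)$ we have $z_{\ell_1}\le D$, so $V_{\ell_1}\le n\int_{J_0}|p_0-g|+D\,S(J_0)$. Iterate down to $V_{\ell_0}=\omega(J_0)$, using $(1+\delta/2)^L\le n^\delta$ and $\sum_{\ell_0<\ell\le L}z_\ell\lesssim z_{J_0}$. ∎

### C.3 Proof of Theorem 4.1

Let $J\subset J_0$ be clean. Lemma B.4 gives $\Delta_J\ge-2D$. By Lemma C.1,
$$z_J^2\min(b_J^2,b_J)\lesssim\sqrt{\log n}\,\big(z_J+\omega(J)\big)b_J+D.$$
Treat $b_J\le1$ and $b_J>1$ separately, and use $\log n\le D\le z_J^2$. This gives
$$n\int_{R(J)}(g-F)_+\lesssim z_J^2\min(b_J,1)\lesssim\sqrt D\,\big(z_J+\omega(J)\big).\tag{14}$$

Let $\mathcal J$ consist of the clean cubes $J\subset J_0$ that are equal to $J_0$, or are cubes of $F$, or have a parent that is not clean.

The sets $R(J)$, $J\in\mathcal J$, cover every clean cube of level $L$. Indeed, such a cube strictly contains no cube of $F$, because $c_1<1$. Ascend from it to the first member $J$ of $\mathcal J$. Every cube passed on the way is not a cube of $F$ and has a clean parent. So $J$ exists, and the starting cube lies in $R(J)$.

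Each remaining cube of level $L$ strictly contains a cube of $F$. These remaining cubes have total volume at most $2^dD\,S(J_0)/n$.

At each level, the values $\omega(J)$ sum to at most $\omega(J_0)$. A cube that is not clean satisfies $z_J<w(J)/c_1$. Hence
$$\sum_{J\in\mathcal J}\big(z_J+\omega(J)\big)\lesssim z_{J_0}+(L+1)\,\omega(J_0).$$
Summing (14) and applying Lemma C.3 gives
$$n\int_{J_0}(g-F)_+\lesssim n^\delta D^3\Big(\sqrt{n|J_0|}+n\int_{J_0}|p_0-g|+S(J_0)\Big).$$
This also holds for $J_0\in\Pi$ of level greater than $L$, since then $n|J_0|\le\sqrt{Dn|J_0|}$.

Sum over $\Pi$, using $\sum\sqrt{|J_0|}\le\sqrt m$ and $\sum S(J_0)\le S$. Since $\int F=1+n^{-3}$,
$$\|F-p_0\|_1=2\int(p_0-F)_++n^{-3}\lesssim n^\delta D^3\Big(\varepsilon(p_0)+\frac Sn\Big).\tag{15}$$
Lemma B.3 completes the proof. ∎

### C.4 Proof of Theorem 4.2

**Upper bound.** The exceptional event contributes $O(1/n)$. If $S\ge C_0\delta^{-2}N(p_0)$, apply Theorem 4.1 and (3).

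Otherwise $S\lesssim Dn^{d/(2s+d)}$. The case $S=1$ is trivial. For $S\ge2$, inequality (8) holds with $m=S-1$, since its derivation used only $m<S$. With Lemmas A.1 and B.3, it gives
$$\mathrm{TV}(\hat p,p_0)\lesssim H(F^\circ)+n^{-2}\lesssim S^{-s/d}+\sqrt{SD/n}\lesssim S^{-s/d}+Dn^{-s/(2s+d)}.$$

**Lower bound.** Let $\chi\ne0$ be smooth, compactly supported in $(0,1)^d$, and of integral zero. For small $c$, the densities
$$1+ck^{-s}\sum_{j\in\{0,\dots,k-1\}^d}\pm\chi(kx-j)$$
belong to $\mathcal P$. Assouad's lemma with $k\asymp n^{1/(2s+d)}$ gives the classical lower bound $n^{-s/(2s+d)}$ (Tsybakov, 2009).

By the Varshamov–Gilbert bound, the same family contains $e^{c'k^d}$ densities at mutual $L^1$ distance at least $c'k^{-s}$. All possible $F^\circ$ lie within $1/n$ of a fixed set of $n^{CS}$ functions, as in the proof of Lemma A.2(c). Take $k^d$ to be a large multiple of $S\log n$. Then some member of the family is at distance at least $c'k^{-s}/2-1/n$ from every $F^\circ$. By Lemma B.3, its risk is at least $c''(S\log n)^{-s/d}-C/n$. The classical bound absorbs the term $C/n$.

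Finally, the uniform density has $N(p_0)=1$. For $S\ge4C_0$, apply Theorem 3.1 with $\delta=\frac12$. With probability $1-O(1/n)$, it gives a set of $\hat p$-mass at least $S/(4n)$ and volume at most $n^{-2}$. For smaller $S$, the classical bound already dominates $S/n$. ∎

### C.5 Proof of Theorem 4.3

Let $J$ be any cube of level at most $L$. Multiplying $F$ on $J$ by $a\in[\frac12,2]$ requires at most one extra unit. Lemma B.4 gives
$$n_J\log a-(a-1)\,n\int_JF\le2D.$$
Take $a=1\pm\frac12\sqrt{D/(n|J|)}$, and use $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ together with (5). This yields $|n_J-n\int_JF|\lesssim\sqrt{Dn|J|}$. By Lemma A.2(b),
$$\Big|\int_J(F-p_0)\Big|\lesssim\sqrt{D|J|/n}.$$

Expand a centered $1$-Lipschitz test function in differences of its dyadic averages up to a level $j\le L$. The difference at level $\ell$ is $O(2^{-\ell})$, and the remainder is $O(2^{-j})$. Hence
$$W_1(\hat f,p_0)\lesssim\sum_{\ell\le j}2^{-\ell}\sqrt{D2^{\ell d}/n}+2^{-j}\|F-p_0\|_1.$$
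Take the largest $j\le L$ with $2^j\le n^{1/(2s+d)}$. Then $2^{-j}\lesssim Dn^{-1/(2s+d)}$. By (3), (15) and $d\ge2$, the right side has the claimed order.

Finally, $W_1(\hat p,\hat f)\lesssim n^{-2}$ by Lemma B.3 and the reset rule. The exceptional event contributes $O(1/n)$. ∎

### C.6 Proof of Proposition 4.4

Let $h$ be the smallest dyadic side with $h^{-d}\le S-1$. Choose $\underline T$ so that $\rho=Ah$, where $A$ is a large constant. The constants $c,C$ in the displays below do not depend on $A$, and $\rho$ is small once $S$ is large enough.

Let $\mu$ be the empirical measure, and let $G\in\mathcal F_S$ be its histogram with side $h$. The event $\mathcal E=\{G\ge\frac12\text{ on }\Omega\}$ has probability $1-O(1/n)$. Identity (7) holds for every stopping time, and it gives
$$\mathrm{KL}(\mu_{\underline T}\|\hat f_{\underline T})\le\mathrm{KL}(\mu_{\underline T}\|G_{\underline T})+Cn^{-2}.$$

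Let $\varphi$ be the density of $\mathcal N(0,\rho^2I_d)$. Up to a dilation, the forward kernel is convolution with $\varphi$. For each $y$, the quantity $((\mu-G)*\varphi)(y)$ is an average of $n$ independent centered variables. Poincaré's inequality on each histogram cell bounds its variance by
$$\frac{Ch^2}n\int_\Omega\|\nabla\varphi(y-x)\|^2dx\le\frac{Ch^2}{n\rho^{d+2}}\,e^{-\operatorname{dist}(y,\Omega)^2/(4\rho^2)}\,(p_0*\varphi)(y).$$
On $\mathcal E$ we have $G*\varphi\ge\frac12\,p_0*\varphi$. Bound KL by the $\chi^2$ divergence and apply Pinsker's inequality to obtain
$$\mathbb E\,\|\mu_{\underline T}-\hat f_{\underline T}\|_1\le CA^{-1}(n\rho^d)^{-1/2}+C/n.$$

For $y\in[\frac14,\frac34]^d$, the value $\mu_{\underline T}(y)$ is an average of $n$ independent variables. Each is bounded by $C\rho^{-d}$ and has variance at least $c\rho^{-d}$. Since $n\rho^d\ge1$, comparison of the second and fourth central moments gives
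$$\mathbb E\,|\mu_{\underline T}(y)-1|\ge\tfrac12\,\mathbb E\,\big|\mu_{\underline T}(y)-\mathbb E\mu_{\underline T}(y)\big|\ge c(n\rho^d)^{-1/2}.$$

Integrate over $[\frac14,\frac34]^d$, where $\hat p$ and $\hat f_{\underline T}$ differ by $O(n^{-2})$ in total variation. For large $A$, the triangle inequality gives $\mathbb E\,\mathrm{TV}(\hat p,p_0)\gtrsim(n\rho^d)^{-1/2}\asymp\sqrt{S/n}$. ∎
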